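# Choosing which spins to observe in a random kinetic Ising model: optimality of the greedy rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which spins of a kinetic Ising model should be observed in order to infer the others. The couplings are known, independent and Gaussian, the updates are parallel, there is no external field, and the initial state is uniform. Before each update an observer selects a prescribed fraction of the sites, using the couplings and the earlier observations in any way. For a fixed number of time steps, in the thermodynamic limit, we prove explicit lower bounds on the filtering and smoothing errors of all such observers. At every coupling strength, one rule attains all these bounds: observe the spins with the smallest predicted fields, plus an arbitrarily small fraction of random ones. At strong coupling $k$, with any constant observed fraction and after a transient, its filtering error is exponentially small in $k$. Every selection based on the couplings alone has a filtering error of order at least $1/k$. The rule uses exact posterior means, and we make no claim about its running time.

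## 1. Introduction

Kinetic Ising models with hidden spins are a standard test case for inference in partially recorded networks [1–4]. Bachschmid-Romano and Opper [1] used the replica method to calculate how well the hidden spins can be predicted when the couplings are random, asymmetric and known. Their observer records a fixed set of sites, unrelated to the couplings. An observer who knows the network could instead search for informative sites, and could move the sensors in response to what has been seen. The limit of inference for a given number of sensors is the optimum over all these strategies.

Finding this optimum is a partially observed control problem with $2^N$ states. Such problems are hard in general [5]. Existing results give threshold structure under stochastic ordering assumptions [6], or constant factor guarantees for greedy selection under submodularity [7, 8]. For the static perceptron, querying the least predictable examples is a classical idea [9, 10]. Selection from a finite pool has been bounded by the replica method [11] and analysed for particular procedures [12]. Rigorous replica formulas are available for nonadaptive measurements of one layer [13], and of several layers with independent matrices [14, 15]. In our problem the target moves, the same matrix acts at every step, and the measurements may depend arbitrarily on that matrix.

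In this paper we solve the problem for the model of [1], with a fixed time horizon and $N\to\infty$. Given an arbitrarily small fraction of extra random readings, the greedy observer is optimal for all filtering and smoothing errors at once (Theorem 6). Planning ahead brings no gain. We do not assume that the order parameter equations have a unique solution.

The proof has three main ingredients. First, we draw many real replicas from the posterior, which makes the information used by the observer negligible per replica. This adapts an idea of Subag [16]. Second, a cyclic rearrangement of the replicas shows that the two time order parameters vanish; in [1] this was checked as a self-consistent ansatz. Third, we show that the least predictable spins are the best ones to read both for the future and for the past. We also use adaptive interpolation [17], overlap concentration [18], the Aizenman–Sims–Starr scheme [19] and pinning [20], giving the arguments in the form needed here.

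## 2. The model and Bayes optimal observation

Fix $k>0$ and $T\ge1$. The couplings $J_{ij}$, $1\le i,j\le N$, are independent centred Gaussians of variance $k^2/N$. The initial state $x(0)\in\{\pm1\}^N$ is uniform, and
$$
P[x(t+1)\mid x(t)]=\prod_i\frac{e^{x_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g(t)=Jx(t).
$$

At each time $t=0,\dots,T$, a *policy* chooses a set $A_t$ and reads $x_i(t)$ for $i\in A_t$. The set is any measurable function of $J$, the earlier readings and private random numbers. The *record* consists of the readings and the random numbers used so far. The policy has *budget* $\lambda\in(0,1)^{T+1}$ if $|A_t|\le\lambda_tN$. It is *blind* if its choices ignore the spin values. A blind policy may still depend on $J$.

Let $m_i(t|\tau)$ be the posterior mean of $x_i(t)$ given $J$ and the record up to time $\tau\ge t$. The Bayes error and the information collected are
$$
\varepsilon_N(t|\tau)=\frac1{2N}\sum_i\mathbb E\big(1-|m_i(t|\tau)|\big),\qquad
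I_N(\tau)=\frac1N I(x;\text{record up to }\tau\mid J).
$$
The case $t=\tau$ is filtering and $t<\tau$ is smoothing.

A *probe list* is a list of independent uniform sites whose length is uniform on $\{0,\dots,\lfloor\delta N\rfloor\}$. At time $t$ the *$\delta$-greedy policy* reads two fresh probe lists and the $\lfloor\lambda_tN\rfloor$ sites with the smallest values of
$$
\Big|\sum_jJ_{ij}\tilde m_j(t-1)\Big|.
$$
Here $\tilde m(t-1)$ is the posterior mean of $x(t-1)$ given $J$ and the record up to $t-1$, leaving out the second lists. At $t=0$ the $\lfloor\lambda_0N\rfloor$ sites are arbitrary.

Throughout, $H$ is entropy, $H_2$ is the binary entropy function, $\|\cdot\|$ is the operator norm, and $Y$ is a standard Gaussian variable. A term $o_\delta(1)$ tends to zero with $\delta$ after $N\to\infty$.

## 3. Order parameters

The answer is expressed through a single site problem with *layers* $(g_{t-1},x_t)$, $t=0,\dots,T$. Let $B_t,B'_t$ be independent Brownian motions and put
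$$
\omega_t(q)=kB_t(q),\qquad g_t=\omega_t(1),\qquad b_t(r)=rx_t+B'_t(r).
$$
The spin $x_t$ has law $p(x|g_{t-1})=e^{xg_{t-1}}/2\cosh g_{t-1}$, with $g_{-1}=\omega_{-1}=0$.

A *rule of level* $p_t$ for layer $t$ is a variable $a_t\in\{0,1\}$, drawn as a random function of $\omega_{t-1}(p_t)$, with $\mathbb Ea_t<1$. The spin is read when $a_t=1$. For $q\ge p_t$, let $\nu_t(q,r)$ be the conditional law of the layer given $\omega=\omega_{t-1}(q)$, $a_t$, $a_tx_t$ and $b_t(r)$. Let $m$ be the mean of $x_t$ under this law. Define
$$
h_t(q,r)=I\big(x_t;\,a_tx_t,b_t(r)\mid\omega,a_t\big),\qquad e_t(q,r)=\tfrac12\mathbb E(1-|m|).
$$

Write $\tanh L(\omega)=\mathbb E_Y\tanh(\omega+k\sqrt{1-q}\,Y)$. Given $\omega$, the mean posterior variance of an unread spin is
$$
\Delta(L,r)=e^{-r/2}\operatorname{sech}L\;\mathbb E_Y\operatorname{sech}(L+\sqrt r\,Y).\tag{1}
$$
The posterior mean of $x_t-\tanh g_{t-1}$ is $\gamma=L'(\omega)(m-\tanh L)$. Itô's formula gives
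$$
\begin{aligned}
\mathcal Q_t&:=1-2\partial_rh_t=\mathbb Em^2=1-\mathbb E[(1-a_t)\Delta],\\
\mathcal R_t&:=-2\partial_qh_t=k^2\mathbb E\gamma^2=k^2\mathbb E\big[L'^2\big(\operatorname{sech}^2L-(1-a_t)\Delta\big)\big],
\end{aligned}\tag{2}
$$
the second line for $t\ge1$. Both functions are continuous. They are nondecreasing in $q$ and $r$, being second moments of conditional expectations, and $e_t$ is nonincreasing. Also $\mathcal Q_t$ increases strictly to $1$ as $r\to\infty$.

For vectors $(q,r)=(q_t,r_t)_{0\le t<T}$, with $r_T=0$, the potential is
$$
h(q,r)=\sum_{t=0}^Th_t(q_{t-1},r_t)-\frac12\sum_{t<T}r_t(1-q_t).
$$
Its stationary points satisfy
$$
q_t=\mathcal Q_t(q_{t-1},r_t),\qquad r_t=\mathcal R_{t+1}(q_t,r_{t+1}).\tag{3}
$$
For rules independent of $\omega$ with mean $\lambda$, these are the equations of [1], with $q_t=\lambda+(1-\lambda)Q(t)$ and $r_t=-i\hat Q(t)$.

We select a solution as follows. A *floor* is a point $(q^0,r^0)$ with $q^0_t\ge p_{t+1}$ at which (3) holds with $\le$ in place of equality. Starting from $f_0=h_0$, compute forward
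$$
c_t(q)=\sup_{r\ge r_t^0}\big[f_t(r)-\tfrac12r(1-q)\big],\qquad
f_{t+1}(r)=\min_{q_t^0\le q\le1}\big[c_t(q)+h_{t+1}(q,r)\big].\tag{4}
$$
Then go backward from $\hat r_T=0$. Let $\hat q_t$ be the largest minimizer defining $f_{t+1}(\hat r_{t+1})$, and put $\hat r_t=\mathcal R_{t+1}(\hat q_t,\hat r_{t+1})$.

We also need a perturbation. A *test* consists of smooth Lipschitz functions $\varphi_t(g_{t-1},x_t)$ with values in a compact subinterval of $(0,1)$. It outputs independent bits with these means. Revealing the bits with probability $\alpha$, and counting their entropy, changes $h$ to $h+\alpha\chi$, where
$$
\chi(q,r)=\sum_t\mathbb EH_2\big(\nu_t(q_{t-1},r_t)\varphi_t\big).
$$
The corresponding $\mathcal Q_t,\mathcal R_t$ retain the properties listed after (2), and are nondecreasing in $\alpha$. Set
$$
\bar h(\alpha)=\min_{q\ge q^0}\ \sup_{r\ge r^0}\,(h+\alpha\chi).
$$

**Lemma 1.**

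(i) *The point $(\hat q,\hat r)$ lies above the floor, solves (3), and satisfies $h(\hat q,\hat r)=\bar h(0)$.*

(ii) *If a second system has a higher floor, and larger $\mathcal Q_t,\mathcal R_t$ above that floor, then its selected solution is larger. All comparisons are weak and componentwise.*

(iii) *The right derivative of $\bar h$ at zero is $\chi(\hat q,\hat r)$.*

The *threshold rule* of level $p>0$ and mean $\lambda_t$ is $a_t=\mathbf 1\{|\omega_{t-1}(p)|\le\vartheta\}$, with $\vartheta$ chosen to give that mean. In layer $0$ it is a coin of mean $\lambda_0$.

**Lemma 2.** *Let $q\ge p$ and $r\ge0$. Among rules of level at most $p$ and mean at most $\lambda_t$, the threshold rule of level $p$ and mean $\lambda_t$ maximizes $h_t,\mathcal Q_t,\mathcal R_t$ and minimizes $e_t$. Adding readings to any rule also improves all four quantities.*

These lemmas are proved in Appendices A and B.

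A *state* at stage $\tau$ is built recursively. At stage $-1$, all $a_t=0$ and $(q,r)=0$. At stage $\tau$, we choose a rule for layer $\tau$ whose level is the current $q_{\tau-1}$. We then apply the recursion (4) and its backward pass, with the current $(q,r)$ as floor. Since $\mathcal R_t(q,0)=0$ for an unread layer, a state at stage $\tau$ has $r_t=0$ for $t\ge\tau$.

## 4. Analysis with real replicas

Let $\mu$ be a law on trajectories, depending on $J$ and on other data. Let $\nu^i$ be the law of the whole site $(x_i,g_i)$ under $\mu$. We call $\mu$ *regular*, with a given state, if the following hold as $N\to\infty$.

- **(R1)** The empirical law of the $\nu^i$ converges. The limit is carried by product measures over the layers, and factor $t$ is distributed as $\nu_t(q_{t-1},r_t)$.
- **(R2)** For every bounded continuous $\varphi$, we have $N^{-2}\sum_{ij}\operatorname{Cov}_\mu\big(\varphi(x_i,g_i),\varphi(x_j,g_j)\big)^2\to0$.
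- **(R3)** For $x\sim\mu$, we have $-N^{-1}\log\mu(x)\to S_0-h(q,r)$, where $S_0=\log2+T\,H(x_1|g_0)$.

The limits, including the state, may be random. Convergence then means joint convergence in law, and we pass to subsequences freely. No independence between the different factors in (R1) is assumed.

**A reference model.** Sites have independent types $\theta_i\sim\Lambda$. For each type, $\rho_\theta(\sigma,z)$ is a probability density with respect to counting measure on a finite alphabet and standard Gaussian measure on $\mathbb R^D$. For each $\sigma$, either $\rho_\theta(\sigma,\cdot)\equiv0$, or its logarithm is smooth, uniformly Lipschitz, and bounded in absolute value by $c(\theta)$ at $z=0$. In the second case $\sigma$ is *admissible*. We assume that $c(\theta)$ has an exponential moment. We are also given an observation $w(\sigma)$ and uniformly bounded vectors $v_\theta(\sigma)\in\mathbb R^D$ with $\mathbb Evv^\top\preceq I$.

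Let $V$ have rows $v_{\theta_i}(\sigma_i)$. Obtain $O$ from $V/\sqrt N$ by truncating its singular values at $1$. Given the types, the law $\mathbb P$ of $(\sigma,W,\xi)$ has density
$$
\prod_i\rho_{\theta_i}\Big(\sigma_i,\big(WO+\xi(I-O^\top O)^{1/2}\big)_i\Big)\tag{5}
$$
with respect to counting measure and standard Gaussian $W\in\mathbb R^{N\times N}$, $\xi\in\mathbb R^{N\times D}$. Let $Z$ be the marginal density of $(w,W)$ given $\theta$. Define $Z^\flat$ in the same way, restricting the integral to $\|\xi\|\le C_0\sqrt N$ for a large constant $C_0$.

For one site, put $\zeta=Q^{1/2}z+(I-Q)^{1/2}Y$ and $\beta=R^{1/2}v+Y'$, with independent standard Gaussian vectors $Y,Y'$. Let $\Psi(Q,R)$ be the expected log density of $(w,\zeta,\beta)$ given $\theta$, relative to counting and standard Gaussian measures.

The *$n$-fold model* has $n$ conditionally independent copies of $(\sigma,z)$ at each site, and hence dimension $nD$. We call a model a *chain* if $D=T$ and, given $\theta$, the vectors $v,z$ are centred and the site splits into independent layers. Layer $t$ carries $z_{t-1}$, $v_t$ and its own part of $w$.

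**Proposition 3.** *For a chain, put*
$$
F=\max_{\substack{0\preceq Q\preceq I\\ \text{diagonal}}}\ \inf_{\substack{R\succeq0\\ \text{diagonal}}}\big[\Psi(Q,R)-\tfrac12\operatorname{Tr}QR\big].
$$
*In the $n$-fold model, let $\mathbb P'$ have the same law of $\theta$ as $\mathbb P$, and let $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\delta nN$. Then, uniformly in $n$,*
$$
\limsup_{N\to\infty}\Big|\frac1{nN}\mathbb E'\log Z^\flat-F\Big|=o_\delta(1).
$$

The proof is in Appendices C and D. We use it to compute the entropy of an arbitrary selection of readings.

**Proposition 4.** *Let $\mu$ be regular with a state $(q,r)$ at stage $\tau-1$ and potential $h^{\rm old}$. Let $a\in\{0,1\}^N$ have density bounded away from $1$ and be chosen from the data, without seeing $x\sim\mu$. The limiting empirical law of $(\nu^i,a_i)$ defines a rule for layer $\tau$. Mark sites independently with probability $\alpha$. Let $w$ list the values $a_ix_i(\tau)$ and the outputs of a test at the marked sites. Then*
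$$
-N^{-1}\log\mu(w)\longrightarrow\bar h(\alpha)-h^{\rm old}(q,r),\tag{6}
$$
*where the marks are known, and $\bar h$ uses the new rule and the floor $(q,r)$.*

*Proof.* Since $r_\tau=0$, factor $\tau$ in (R1) is parametrized by $\omega_{\tau-1}(q_{\tau-1})$. Thus the limit does define a rule of the required level. Extend $\mu$ to $\sigma=(x,w)$, and write $\iota_i$ for the marks.

*Step 1: deterministic limits.* The empirical law of $(\nu^i,a_i,\iota_i)$ and the variables $-N^{-1}\log\mu(\sigma)$ and $-N^{-1}\log\mu(w)$ converge jointly along a subsequence. Almost every value $(\Lambda,S',S'')$ of the limit lies in the support of its law. Fix such a value, with its state. By (R1)–(R3), $S'$ equals $S_0-h^{\rm old}(q,r)$ plus $\alpha$ times the entropy of the test bits given $(x,g)$. We must identify $S''$.

There are events on which the three quantities tend to the fixed values and $\|J\|\le3k$, with probabilities $\pi_N$ decaying as slowly as we wish. Keep only the data for which the event has $\mu$-probability at least $\pi_N/2$, and condition $\mu$ on it. This increases covariance matrices by a factor of at most $2/\pi_N$. By (R2) and Cauchy–Schwarz, it changes the site marginals by $o(1)$ on average.

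We may therefore assume that the limits are deterministic, and that $\sigma$ and $w$ have entropies $N(S'+o(1))$ and $N(S''+o(1))$ under $\mu$. The law of $W=\sqrt NJ/k$ now has relative entropy $o(N)$ from the Gaussian law. Relabel the sites by a uniform permutation, which does not increase this entropy.

*Step 2: the chain.* Take $\theta=(\nu,a,\iota)\sim\Lambda$. With $m_t,\bar g_t$ the means under $\nu$, set
$$
v_t=\frac{x_t-m_t}{\sqrt{1-q_t}},\qquad z_t=\frac{g_t-\bar g_t}{k\sqrt{1-q_t}}\qquad(t<T).
$$
Let $\rho_\theta$ be the density of $(\sigma,z)$. By (R1) and (3), $\mathbb Evv^\top=I$. Apart from the probability of the new observation $w$, the factor of $\rho_\theta$ in layer $t$ is
$$
e^{-yz_{t-1}-y^2/2}\ \frac{p(x_t|g_{t-1})\,\ell(x_t)}{\sum_{x}P(x|\omega)\,\ell(x)},\qquad y=k\sqrt{1-q_{t-1}}\,\gamma.\tag{7}
$$
Here $\ell(x)$ is $e^{b_tx}$ times the indicator of agreement with the old reading, and $y=0$ in layer $0$. Since $|\gamma|\le2$, this is a chain satisfying our assumptions. Also $\mathbb Ey^2=(1-q_{t-1})r_{t-1}$. Taking the expected logarithm of (7) and summing over layers gives $\mathbb E\log\rho_\theta=-S'$.

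For diagonal $Q,R$, put $q_t'=q_t+Q_t(1-q_t)$ and $r'_t=r_t+R_t/(1-q_t)$. In the density defining $\Psi$, a Gaussian shift absorbs the first factor of (7). It advances $\omega$ to level $q'_{t-1}$ and leaves a factor whose expected logarithm is $-Q_{t-1}\mathbb Ey^2/2$. The channel $\beta$ advances $b_t$ to level $r_t'$. Writing $h^\alpha_t$ for the layer terms with the new rule and the test, layer $t$ contributes
$$
-h_t^\alpha(q'_{t-1},r'_t)+h_t^{\rm old}(q_{t-1},r_t)-\tfrac12(q'_{t-1}-q_{t-1})r_{t-1}+\tfrac12R_t
$$
to $\Psi$. Consequently
$$
\Psi-\tfrac12\operatorname{Tr}QR=h^{\rm old}(q,r)-(h+\alpha\chi)(q',r'),
$$
and $-F$ is the right side of (6).

*Step 3: comparison.* Partition the type space into finitely many $\Lambda$-continuity sets. All but one have diameter at most $\eta$ in a metric for weak convergence, and the last has mass at most $\eta$. The cells containing the $(\nu^i,a_i,\iota_i)$ are exchangeable and have the right limiting frequencies. Changing $o(N)$ of them makes them independent with the cell probabilities of $\Lambda$. Draw $\theta_i$ from $\Lambda$ conditioned on its cell. Then $\theta\sim\Lambda^N$, and the relative entropy of $(\theta,W)$ from $\Lambda^N\otimes\text{Gaussian}$ is
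$$
\mathcal K\le C_\eta N.
$$

Draw $n$ independent replicas from $\mu$, and reset inadmissible entries to admissible ones. This affects a fraction $o_\eta(1)$ of the entries, so by Fano's inequality it changes entropies by $o_\eta(1)nN$. Add an independent Gaussian $\xi$ conditioned on the cutoff. Call the resulting law $\mathbb P'$.

By (R1) and (R2), $V/\sqrt N$ is within Frobenius distance $o_\eta(1)\sqrt n$ of an isometry. The field in (5) therefore differs from $WV/\sqrt N$ by $o_\eta(1)$ per entry in mean square. We also have the exact identity $\mathbb E_\mu g=J\,\mathbb E_\mu x$. Since $\|J\|\le3k$, it shows that $WV/\sqrt N$ differs from the $z$ of Step 2 by $o_\eta(1)$ per entry in mean. The Lipschitz bound and the moment bound on $c(\theta)$ now show that the expected logarithm of (5) is $nN(-S'+o_\eta(1))$.

Extend the reference law by giving all remaining data their actual conditional law given $(\theta,W)$, and restrict it to the cutoff event. Positivity and monotonicity of relative entropy give
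$$
\begin{aligned}
0&\le\mathcal K-H(w^1,\dots,w^n\mid\text{data})-\mathbb E'\log Z^\flat\\
&\le\mathcal K-H(\sigma^1,\dots,\sigma^n\mid\text{data})+nN(S'+o_\eta(1))\\
&\le C_\eta N+o_\eta(1)nN.
\end{aligned}
$$
The last line also bounds $\mathrm{KL}(\mathbb P'\|\mathbb P)$. Let $N\to\infty$, then $n\to\infty$, then $\eta\to0$. The display shows that $\mathbb E'\log Z^\flat/(nN)$ tends to $-S''$. Proposition 3 shows that it tends to $F$. ∎

## 5. Distribution of local posteriors

At a first order transition, $o(N)$ extra bits can change the posterior substantially. We therefore introduce short messages, used only in the analysis and never shown to the policy.

**Proposition 5.** *Consider any sequence of policies with a fixed budget. Along a subsequence there are messages $U_0,\dots,U_T$, each with $e^{o(N)}$ values, and successive random states at stages $0,\dots,T$ with the following property. The law $\mu^\tau$ of the trajectory given $J$, the record up to $\tau$, and $U_0,\dots,U_\tau$ is regular with the state at stage $\tau$.*

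*Proof.* At stage $-1$, consider any fixed number of independent runs with the same $J$. Given the previous configurations and fields, $J$ acts as a fresh Gaussian matrix on the orthogonal complement of those configurations. By induction, the normalized Gram matrix of all configurations tends to the identity, and the fields are asymptotically independent $\mathcal N(0,k^2)$ variables. This gives (R1)–(R3).

Assume regularity at stage $\tau-1$, and add the readings at time $\tau$. Take a countable dense family of continuous functions $\varphi_l$ of compact support, each rescaled to have supremum norm one. For a message $U$, drawn from the trajectory and the present data, put
$$
\mathcal E(U)=\sum_l2^{-l}\frac1N\sum_i\mathbb E\big(\mathbb E[\varphi_l(x_i,g_i)\mid\text{data},U]\big)^2 .
$$
Along a subsequence, the supremum over messages with at most $e^{\delta N}$ values converges for each rational $\delta>0$. Call the limit $\mathcal E_\delta$. By a diagonal argument, choose $U_\tau$ with $e^{o(N)}$ values and $\mathcal E(U_\tau)\to\mathcal E_{0+}$. Orthogonality of martingale increments and tightness imply:

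> **(S)** Any further message with at most $e^{\delta N}$ values changes the site marginals by $o_\delta(1)$ on average.

Revealing a rounded value of $\varphi(x_j,g_j)$ at one random site gives (R2). The message $U_\tau$ changes log likelihoods by $o(N)$ in probability. Hence (6) with $\alpha=0$ and Lemma 1(i) give (R3).

Now subtract (6) at $0$ from (6) at $\alpha$. The right sides are determined by the limiting empirical laws of the data, and the normalized log likelihoods are uniformly integrable. So the entropy of the marked test outputs under $\mu^\tau$, divided by $N$, converges to $\bar h(\alpha)-\bar h(0)$.

By the chain rule, this normalized entropy is an integral over $\alpha'\in[0,\alpha]$. The integrand is the average entropy of one site's test output, given the outputs at a fraction $\alpha'$ of the other sites. By (S), removing this conditioning costs $o_\alpha(1)$ in $L^1$. Let $\Lambda'$ be a limit of the empirical law of the new marginals. Lemma 1(iii) gives, almost surely,
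$$
\int H(\text{test output under }\nu)\,\Lambda'(d\nu)=\sum_t\mathbb EH_2\big(\nu_t(\hat q_{t-1},\hat r_t)\varphi_t\big).\tag{8}
$$
By separability, this holds for all tests simultaneously.

Take $\varphi_t=c+u\varphi$ in one layer and $1/2$ in the others, and expand in $u$. No derivative of $H_2$ vanishes identically, so (8) identifies every moment of $\nu\varphi$. By the Cramér–Wold theorem, each layer marginal has the law required in (R1).

For a general test, (8) now says that the joint entropy of the output bits equals, on average, the sum of their entropies. The bits are therefore independent under $\Lambda'$-almost every $\nu$. Thus $\nu$ is a product over layers, which completes (R1). ∎

## 6. Results

Construct the states with the threshold rule of mean $\lambda_t$ at every stage. At stage $\tau$, write
$$
\varepsilon^*(t|\tau)=e_t(q_{t-1},r_t),\qquad I^*(\tau)=h(q,r).
$$
Define $\varepsilon^\circ(t|\tau)$ in the same way, using rules of mean $\lambda_t$ that are independent of $\omega$.

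**Theorem 6.** *Fix $k>0$, $T\ge1$ and $\lambda\in(0,1)^{T+1}$. The following hold for all $0\le t\le\tau\le T$.*

(a) *Every sequence of policies with budget $\lambda$ satisfies*
$$
\liminf_{N\to\infty}\varepsilon_N(t|\tau)\ge\varepsilon^*(t|\tau),\qquad \limsup_{N\to\infty}I_N(\tau)\le I^*(\tau).
$$

(b) *For every $\delta>0$ with $\max_t\lambda_t+2\delta<1$, the $\delta$-greedy policy, whose budget is $\lambda+2\delta$, satisfies*
$$
\limsup_{N\to\infty}\varepsilon_N(t|\tau)\le\varepsilon^*(t|\tau),\qquad \liminf_{N\to\infty}I_N(\tau)\ge I^*(\tau).
$$

(c) *Blind policies with budget $\lambda$ satisfy $\liminf\varepsilon_N(t|\tau)\ge\varepsilon^\circ(t|\tau)$. Any blind policy with $|A_s|=\lfloor\lambda_sN\rfloor$, supplemented by a probe list at each time, satisfies $\limsup\varepsilon_N(t|\tau)\le\varepsilon^\circ(t|\tau)$. For $t\ge1$, we have $\varepsilon^*(t|\tau)<\varepsilon^\circ(t|\tau)$.*

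*Proof.* (a) Apply Proposition 5 to an arbitrary subsequence. We claim that its order parameters lie below the starred ones at every stage. If this holds before stage $\tau$, its floor and the levels of all its rules are no higher than the starred ones. Lemma 2 orders the functions $\mathcal Q_t,\mathcal R_t$ above the starred floor. Lemma 1(ii) completes the induction.

Messages can only reduce the error. By (R1), the error with messages tends to the expectation of
$$
e_t(q_{t-1},r_t)\ge e_t(q^*_{t-1},r^*_t)\ge\varepsilon^*(t|\tau).
$$
The last inequality is Lemma 2. By (R3), $I_N(\tau)$ tends to the expectation of $h(q,r)$. Lemmas 1 and 2, and concavity in $r$, give
$$
h(q,r)\le\sup_{r'\ge0}h(q^*,r')\le\sup_{r'\ge0}h^*(q^*,r')=I^*(\tau).
$$

(b) We first show that a probe list makes short messages superfluous. Consider a list at time $t$ with length $M$, and other data collected without using it. Let $H_\ell$ be the conditional entropy of $x_j(t)$, for a known uniform site $j$, given those data and $\ell$ probes. Let $U$ be any message with entropy $o(N)$, possibly depending on the list. The chain rule applied to $\ell_0$ further fresh probes gives
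$$
I\big(x_j(t);U\mid j,\text{data},\text{list readings}\big)
\le\mathbb E(H_M-H_{M+\ell_0})+\frac{H(U)}{\ell_0}
\le\frac{\ell_0\log2}{\delta N}+\frac{H(U)}{\ell_0}.\tag{9}
$$
Choose $H(U)\ll\ell_0\ll N$. By Pinsker's inequality, $U$ changes the posterior means of $x(t)$ by $o(1)$ in mean square.

Apply Proposition 5 to the greedy policy without its second lists. By (9) and the bound on $\|J\|$, the vector $J\tilde m(\tau-1)$ agrees in mean square with the mean of $g(\tau-1)$ under $\mu^{\tau-1}$. The empirical law of that mean tends to $\mathcal N(0,k^2q_{\tau-1})$, where $q_{\tau-1}\ge\lambda_{\tau-1}>0$. Hence the limiting rule reads everything that the threshold rule of its own level reads.

The comparisons in (a) now run in the opposite direction. They prove the information bound, and the error bound with messages. Adding the second lists cannot increase the error, and (9) then removes the messages.

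(c) For a blind policy, $A_\tau$ is independent of the trajectory given $J$. Regularity at stage $-1$ shows that the empirical law of $(\mathbf 1\{i\in A_\tau\},g_i(\tau-1))$ tends to a product law. Regularity at stage $\tau-1$ identifies the same limit as the law of $(a_\tau,\omega+k\sqrt{1-q_{\tau-1}}\,Y)$, with $Y$ independent. Dividing characteristic functions shows that $a_\tau$ is independent of $\omega$. The two error bounds follow as in (a) and (b).

Finally, the circled order parameters lie below the starred ones. At the starred parameters, the error of an unread spin given $\omega_{t-1}(p_t^*)$ is positive, nonincreasing in $|\omega|$, and tends to zero at infinity. The threshold rule therefore removes strictly more error than an independent rule of the same mean. ∎

For a constant budget, $\varepsilon^*$ is monotone in $\lambda$ by Lemmas 1 and 2. Applying (b) with $\lambda-2\delta$ shows that, for all but countably many $\lambda$,
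$$
\lim_{N\to\infty}\ \inf_{\text{policies with budget }\lambda}\varepsilon_N(t|\tau)=\varepsilon^*(t|\tau).
$$
Part (c) says that, once probes are allowed, optimizing the placement from $J$ alone gains nothing over a random placement.

## 7. A comment on strong couplings

When $k$ is large, thermal flips are concentrated on the few spins with small fields. An adaptive observer can find these spins in advance, while a blind observer cannot.

**Corollary 7.** *For every constant budget $\lambda\in(0,1)$ there are $c,t_0,k_0>0$, independent of $T$, such that for $k\ge k_0$ and $t_0\le t\le T$,*
$$
\varepsilon^*(t|t)\le e^{-ck},\qquad\varepsilon^\circ(t|t)\ge c/k.
$$

*Proof.* Constants may depend on $\lambda$. Since $r_t=0$ at stage $t$,
$$
\varepsilon^\circ(t|t)\ge(1-\lambda)\,\mathbb E(1+e^{2k|Y|})^{-1}\ge c/k.
$$

Consider the starred state at a stage $\tau<T$, and put $d_t=1-q_t$. The function $P(\omega)=(1+\tanh L)/2$ is the distribution function of a centred variable with standard deviation at most $s=1+k\sqrt{d_t}$. Chebyshev's inequality and Cauchy–Schwarz give $\int_{-2s}^{2s}P'^2\ge c/s$. For $t<\tau$ and $d_t\le1/2$, Lemma 2 and (1)–(3) yield
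$$
r_t\ge4\lambda k^2\,\mathbb EP'(\omega)^2\ge\frac{ck}{1+k\sqrt{d_t}},\qquad d_t\le e^{-r_t/2}.
$$
So for each $t<\tau$, either $d_t\le k^{-2}$ or $d_t\ge d_*$, where $d_*>0$ depends only on $\lambda$.

Suppose the second alternative holds for all $t<\tau$. Concavity in $r$ and Lemma 2 give $I^*(\tau)\ge h(q,0)\ge c\tau$. But Theorem 6(b) bounds $I^*(\tau)$ by the entropy per site of the trajectory up to $\tau$, which is at most $\log2+C\tau/k$. This is a contradiction for large $\tau$ and $k$.

Hence some $d_t\le k^{-2}$. Predicting the next spin by the sign of $\omega$ gives $d_{t+1}\le C(\sqrt{d_t}+1/k)<d_*$. The first alternative therefore propagates up to time $\tau-1$, and $d_\tau\le C/k$.

At stage $\tau+1$ the threshold satisfies $\vartheta\ge ck$, while $g-\omega$ has variance at most $Ck$. The filtering error is at most $\mathbb P(|g-\omega|>\vartheta/2)+e^{-\vartheta}\le e^{-ck}$. ∎

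## 8. Outlook

We have reduced optimal observation of this model to a scalar recursion and shown that the optimal rule is greedy. Three restrictions remain. The horizon is fixed before $N\to\infty$. The spins read at one time are selected together, whereas choosing them one by one would introduce a stopping problem. Finally, the rule uses exact posterior means. It is natural to replace them by message passing estimates, but these may miss the solution selected by (4) when (3) has several solutions. The best error achievable in polynomial time is left open.

## Appendix A. Forward–backward recursion

We prove Lemma 1. The functions $f_t$ are concave and the $c_t$ are convex. Let $\bar q_t(r)$ be the largest minimizer defining $f_{t+1}(r)$. The envelope theorem gives
$$
\Gamma_t(r):=1-2f_t'(r+)=\mathcal Q_t(\bar q_{t-1}(r),r),\qquad
2c_t'(q-)=\inf\{r\ge r^0_t:\Gamma_t(r)\ge q\}.
$$
For $r\ge r^0_t$, the function $\Gamma_t$ is nondecreasing, right continuous and at least $q_t^0$.

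(i) Take $r\ge r_{t+1}^0$, and put $q=\bar q_t(r)$ and $r'=\mathcal R_{t+1}(q,r)\ge r_t^0$. We claim that $q=\Gamma_t(r')$.

If $q<\Gamma_t(r')$, then $2c_t'\le r'\le\mathcal R_{t+1}(\cdot,r)$ just to the right of $q$, so there is a larger minimizer. If $q>\Gamma_t(r')$, right continuity gives $2c_t'>r'\ge\mathcal R_{t+1}(\cdot,r)$ just to the left of $q$, so $q$ is not a minimizer.

The claim shows that the backward pass solves (3) and that $h(\hat q,\hat r)=f_T(0)$. By (4), $f_T(0)\le\bar h(0)$. By concavity, $\sup_rh(\hat q,r)=h(\hat q,\hat r)$, which gives equality.

(ii) Use tildes for the second system. Assume inductively that $\tilde\Gamma_t\ge\Gamma_t$ on $[\tilde r_t^0,\infty)$, as holds for $t=0$. Fix $r\ge\tilde r^0_{t+1}$, and let $\tilde q$ be the largest minimizer in the second system. By the claim, $\tilde q\ge\tilde\Gamma_t(\tilde r_t^0)$. Thus $c_t'\ge\tilde c_t'$ to the right of $\tilde q$.

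It follows that $(c_t+h_{t+1})-(\tilde c_t+\tilde h_{t+1})$ is nondecreasing there. Hence $\bar q_t(r)\le\tilde q$ and $\Gamma_{t+1}(r)\le\tilde\Gamma_{t+1}(r)$. Largest minimizers are nondecreasing in $r$, because $\mathcal R_{t+1}$ is. The backward passes are therefore ordered.

(iii) Let $(\hat q^\alpha,\hat r^\alpha)$ be the perturbed solution. It dominates $(\hat q,\hat r)$ by (ii). As $\alpha\downarrow0$, the functions in (4) converge uniformly, so limits of minimizers are minimizers. Backward induction gives $(\hat q^\alpha,\hat r^\alpha)\to(\hat q,\hat r)$.

Strict concavity of $h(\hat q,\cdot)$ gives
$$
\bar h(\alpha)\le\sup_r(h+\alpha\chi)(\hat q,r)=\bar h(0)+\alpha\chi(\hat q,\hat r)+o(\alpha).
$$
For the reverse inequality, evaluate $(h+\alpha\chi)(\hat q^\alpha,\cdot)$ at the maximizer of $h(\hat q^\alpha,\cdot)$, which tends to $\hat r$. ∎

## Appendix B. Optimality of the threshold rule

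We prove Lemma 2. Each of $h_t,\mathcal Q_t,\mathcal R_t,-e_t$ is a constant plus $\mathbb E[a_tG(\omega)]$ with $G\ge0$. The four functions $G$ are, respectively, the mean posterior entropy of an unread spin, $\Delta$, $k^2L'^2\Delta$, and its Bayes error.

It suffices to show that each is even and nonincreasing in $|\omega|$. Gaussian convolution preserves this property, so it also holds after conditioning on $\omega_{t-1}(p)$. The threshold rule then selects the largest conditional gains.

The entropy, variance and error are symmetric concave functions of the prior probability, so they have the property. The last factor in (1) is nonincreasing in $|L|$. It remains to treat $L'^2\operatorname{sech}L$.

Put $s=k\sqrt{1-q}$ and write $P=(1+\tanh L)/2=\Phi(u(\omega))$, where $\Phi$ is the Gaussian distribution function. Then
$$
L'^2\operatorname{sech}L=\frac{u'^2}{2}\,\frac{\Phi'(u)^2}{[\Phi(u)(1-\Phi(u))]^{3/2}}.\tag{10}
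$$
For $u\ge0$, the probability that a planar Gaussian lies outside $[-u,u]^2$ is
$$
4\Phi(u)(1-\Phi(u))=\frac4\pi\int_0^{\pi/4}e^{-u^2/(2\cos^2\psi)}\,d\psi .
$$
Its negative logarithmic derivative is $u$ times an average of $\sec^2\psi$ with decreasing weights. Therefore
$$
u\le-\frac d{du}\log[\Phi(1-\Phi)]\le\frac{4u}\pi.\tag{11}
$$
The last fraction in (10) has logarithmic derivative at most $(-2+6/\pi)u$. This is nonpositive because $\pi>3$.

We finish by showing that the odd increasing function $u$ is concave on $(0,\infty)$. For $s=0$ we have $u'=2\Phi(1-\Phi)/\Phi'$, and the lower bound in (11) proves concavity. In particular, $u$ minus any line has at most three sign changes.

Convolution with a Gaussian does not increase the number of sign changes of a bounded function [21]. It maps $\Phi(a\omega+b)$ to $\Phi((a\omega+b)/\sqrt{1+a^2s^2})$. Thus, for $s>0$, the function $u$ minus a line of slope in $(0,1/s)$ also has at most three sign changes.

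Every chord of $u$ has such a slope. Indeed, if $P_0$ is the function $P$ at $s=0$, then $sP'=\mathbb E[YP_0(\omega+sY)]<\Phi'(u)$. The inequality holds because, among $[0,1]$-valued functions with a given mean, an indicator of a half line maximizes the correlation with $Y$. Also $u=o(|\omega|)$, because $P$ has exponential tails.

Suppose concavity fails. Then $u-(a\omega+b)$ has signs $+,-,+$ at some $0<\omega_1<\omega_2<\omega_3$, with $0<a<1/s$.

If $b>0$, the signs at $-\infty$ and $0$ are $+$ and $-$, giving four changes. If $b\le0$, then $u(\omega_2)/\omega_2<u(\omega_3)/\omega_3$. For $a'$ between these ratios, $u-a'\omega$ has alternating signs at $-\omega_3,-\omega_2,\omega_2,\omega_3,+\infty$. Both cases are impossible. ∎

## Appendix C. Free energy of the reference model

For $s\ge0$ and $Q,R\succeq0$ with $Q+sI\preceq I$, replace the field in (5) by
$$
z=\hat W\hat O,\qquad \hat W=(W,\zeta,\xi),\qquad
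\hat O=\begin{pmatrix}\sqrt s\,O\\Q^{1/2}\\ \Sigma^{1/2}\end{pmatrix},\qquad \Sigma=I-Q-sO^\top O.
$$
The data are now $\theta,w,W,\zeta$ and $\beta=VR^{1/2}+\text{standard Gaussian noise}$. Let $Z$ be their density given $\theta$, and put $F_N(s,Q,R)=N^{-1}\mathbb E\log Z$. Then $F_N(0,Q,R)=\Psi(Q,R)$. For any reference model we prove
$$
F_N(1,0,R)\to F(R):=\max_{0\preceq Q\preceq I}\big[G(Q)+\tfrac12\operatorname{Tr}QR\big],\qquad
G(Q)=\inf_{R'\succeq0}\big[\Psi(Q,R')-\tfrac12\operatorname{Tr}QR'\big].\tag{12}
$$

**Stability.** We claim that $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\delta nN$ implies
$$
|\mathbb E'\log Z^\flat-\mathbb E\log Z^\flat|\le o_\delta(1)\,nN\tag{13}
$$
in two settings. The first is that of Proposition 3, uniformly in $n$. The second is $n=1$, with any bounded parameters and no condition on the law of $\theta$.

Under $\mathbb P$ the variables $(\theta_i,\sigma_i,z_i)$ are independent, and
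$$
\hat W=\hat W_0+(z-\hat W_0\hat O)\hat O^\top
$$
with an independent Gaussian $\hat W_0$. Lift $\mathbb P'$ to these variables without changing its relative entropy.

We use two transport inequalities. A law at relative entropy $\mathcal K$ from a product of $m$ measures can be coupled to it with at most $\sqrt{m\mathcal K/2}$ expected mismatches [22]. A law at relative entropy $\mathcal K$ from a standard Gaussian can be coupled to it with expected squared distance at most $2\mathcal K$ [23].

Apply these first to $\theta$, then conditionally to the replica entries $(\sigma_i^l,z_i^l)$, and then to the Gaussian variables. The number $M$ of mismatched entries, including mismatched types, has mean at most $C\sqrt\delta\,nN$. Given $\theta$, the $z_i^l$ are uniformly subgaussian. The entropy inequality shows that the sums of $|z_i^l|^2$ and $c(\theta_i)$ over mismatches have mean $o_\delta(1)nN$ in both samples.

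Truncating singular values is a Frobenius contraction. Moreover, $\|A^{1/2}-B^{1/2}\|_F^2\le\operatorname{Tr}|A-B|$ for $A,B\succeq0$ [24]. Changing $M$ entries therefore gives
$$
\|\hat O-\hat O'\|_F^2\le Cn\sqrt{M/(nN)}.
$$
In the unprimed sample, $\|\hat W_0\|$ and $\|z\|$ are at most $C\sqrt N$ in $L^2$ and with high probability. The constant is independent of $n$, since $\mathbb Ezz^\top$ is block diagonal for centred replicas. Hence $\mathbb E\|\hat W-\hat W'\|_F=o_\delta(1)\sqrt{nN}$.

Map each configuration in the sum for $Z^\flat$ to one in the primed sum, by putting the primed planted values at the mismatches. This map is at most $e^{CM}$ to one. Uniformly over configurations and $\|\xi\|\le C_0\sqrt N$, the fields change by $o_\delta(1)\sqrt{nN}$ in Frobenius norm, in mean. The Lipschitz bound controls the matched factors. The sums over mismatches and Cauchy–Schwarz control the other factors, and also the $\beta$ terms. Using the reverse map as well proves (13). The same estimates show that replacing $v$ by $(1-\delta)v$ changes the free energy by $o_\delta(1)$.

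The ratio $Z^\flat/Z$ is the posterior probability of the cutoff, so it tends to one in probability. Its logarithm is bounded in absolute value by $C_nN$. Thus $\mathbb E|\log Z-\log Z^\flat|=o(N)$. Applying (13) to $\mathbb P$ conditioned on either side of a median gives
$$
\mathbb E|\log Z-\mathbb E\log Z|=o(N).\tag{14}
$$

In the rest of this appendix, constants may depend on the dimension. Both sides of (12) are continuous under $v\to(1-\delta)v$. For the right side, rescale $Q$ and $R'$, using that $\Psi$ is Lipschitz in $Q$ uniformly in $R'$ and that $2\nabla_{R'}\Psi\preceq I$. We may thus assume $\mathbb Evv^\top\prec I$. Truncation then has probability at most $e^{-cN}$, and ignoring it changes total relative entropies by $o(1)$.

**Overlaps.** Let $\langle\cdot\rangle$ be the posterior average. Let $\Xi$ have the bounded rows $\nabla_z\log\rho_{\theta_i}(\sigma_i,z_i)$, and set
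$$
\mathbf Q=\langle V\rangle^\top\langle V\rangle/N,\qquad\mathbf R=\langle\Xi\rangle^\top\langle\Xi\rangle/N .
$$
Gaussian differentiation gives
$$
2\nabla_RF_N=\mathbb E\mathbf Q,\qquad2\nabla_QF_N=\mathbb E\mathbf R,\qquad2\partial_sF_N=N^{-1}\mathbb E\|\langle\Xi O^\top\rangle\|_F^2.\tag{15}
$$
These are bounded. They are nondecreasing in $s,Q,R$ in the positive semidefinite order, because raising a parameter refines the data. Also $F_N$ is convex in $R$: its second derivative along $A$ is $(2N)^{-1}\mathbb E\operatorname{Tr}[((I\otimes A)\operatorname{Cov}V)^2]\ge0$.

Fix $\kappa>0$ and suppose $Q+sI\preceq(1-2\kappa)I$. Add $uI$ to both $Q$ and $R$, with $u$ uniform on $[0,\kappa]$. Write $\approx$ for equality up to an error vanishing in mean over $u$ and the data, uniformly for bounded $R$.

Put $\Xi'=\xi\Sigma^{-1/2}$. Integration by parts gives $\langle\Xi'\rangle=\langle\Xi\rangle$. As $u$ increases, $(\langle\Xi\rangle,\langle V\rangle)$ is a martingale of squared norm $O(N)$. Its diffusion matrix is the Hessian of $\log Z$ in the two external fields. The diagonal blocks of this Hessian are $\operatorname{Cov}\Xi'-I\otimes\langle\Sigma^{-1}\rangle$ and $\operatorname{Cov}V$. Therefore
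$$
\int_0^\kappa\mathbb E\big(\|\operatorname{Cov}\Xi'\|_F^2+\|\operatorname{Cov}V\|_F^2\big)\,du\le C_\kappa N.\tag{16}
$$
So the overlaps of $V$ and of $\Xi'$ between two replicas, or between a replica and the mean, are $\approx\mathbf Q$ and $\approx\mathbf R$.

Next increase $R$ by $\delta A$, where $0\preceq A\preceq I$. By Jensen's inequality, the conditional mean increase of $N^{-1}\log Z$ is at least $\delta\operatorname{Tr}(A\mathbf Q)/2$. By (14) and monotonicity,
$$
\mathbb E\big(\operatorname{Tr}A(\mathbf Q-\mathbb E\mathbf Q)\big)_+\le\operatorname{Tr}\big(\mathbb E\mathbf Q|_{u+\delta}-\mathbb E\mathbf Q|_u\big)+o(1)/\delta.
$$
Integrating over $u$ and letting $\delta\to0$ gives $\mathbf Q\approx\mathbb E\mathbf Q$. Increasing $Q$ instead gives $\mathbf R\approx\mathbb E\mathbf R$. With (15) and (16), we obtain
$$
2\partial_sF_N\approx\operatorname{Tr}(\mathbb E\mathbf Q\,\mathbb E\mathbf R).\tag{17}
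$$

**Lower bound.** Let $\bar F_N$ be the average over $u$. Both matrices in (17) are nondecreasing in $u$, so their trace covariance is nonnegative. Thus
$$
\partial_s\bar F_N\ge2\operatorname{Tr}(\nabla_Q\bar F_N\nabla_R\bar F_N)-o(1).
$$
Fix $0\preceq Q\preceq I$ and put $s_0=1-2\kappa$. For $0\le y\le s_0$, follow the path $(s_0-y,\,yQ,\,R(y))$ with $R(0)=R$ and $dR/dy=2\nabla_Q\bar F_N$. Along it, $d\bar F_N/dy\le\frac12\operatorname{Tr}(Q\,dR/dy)+o(1)$. Integration gives
$$
\liminf F_N(1,0,R)\ge G(Q)+\tfrac12\operatorname{Tr}QR-C\kappa.
$$

**Upper bound.** Use parameters $(s_0,uI,R+uI)$ with $N+1$ sites. Deleting site $0$, together with its row and column, leaves the $N$ site model at $s'=s_0N/(N+1)$.

Condition on all hidden variables of the smaller model and on $(\theta_0,\sigma_0,z_0)$. The new row, including $\zeta_0$, has law
$$
\mathcal N(Kz_0,I-KK^\top),\qquad K=\begin{pmatrix}\sqrt{s'}\,O\\ \sqrt u\,I\end{pmatrix}.
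$$
The new column has mean $\Xi'o$, where $o=\sqrt{s_0/(N+1)}\,v_0$, and independent entries of variance $1-O(1/N)$. At a cost $o(1)$ in total variation, set these variances to one and replace the corner entry by independent noise.

Let $\mathcal L$ be the resulting likelihood ratio against standard Gaussians. For two choices $a,b$ of the old hidden variables,
$$
\mathbb E_{\rm Gauss}\mathcal L_a\mathcal L_b=\mathcal M(K_a^\top K_b;z_0)\,\exp\big(o^\top\Xi_a'^\top\Xi'_b\,o\big).
$$
Here $\mathcal M(C;z)$ is the density ratio at $(z,z)$ between two standard Gaussian vectors with cross covariance $C$ and two independent ones. It is continuous for $\|C\|\le1-\kappa$.

Let $\bar{\mathcal L}$ use the posterior means of $K$ and $\Xi'$. Truncate $|z_0|$ and $\|\Xi'\|_F^2/N$ at large constants. Expanding the square and using (16), for any bounded function $\varphi$ of the old hidden variables,
$$
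\mathbb E_{\rm Gauss}\big(\langle\varphi\mathcal L\rangle-\langle\varphi\rangle\bar{\mathcal L}\big)^2\approx0.\tag{18}
$$
The truncations can be removed in total variation.

With $\varphi=1$, the new site therefore sees the single site channel with parameters
$$
Q_1=uI+s_0\mathbb E\mathbf Q,\qquad R_1=R+uI+s_0\mathbb E\mathbf R.
$$
The log likelihoods are uniformly integrable, by Jensen's inequality for $x\log^2(e+x)$ applied to the conditional Gaussian laws. Hence
$$
(N+1)F_{N+1}(s_0)-NF_N(s')\approx\Psi(Q_1,R_1).
$$
Taking $\varphi=v_1$ in (18) shows that the posterior mean at an old site is asymptotically unchanged. Exchangeability of sites $0$ and $1$ gives $2\nabla_R\Psi(Q_1,R_1)\approx\mathbb E\mathbf Q$.

By convexity in $s$, $N(F_N(s_0)-F_N(s'))\ge s'\partial_sF_N(s')$. Using (17), up to a vanishing error,
$$
(N+1)F_{N+1}(s_0)-NF_N(s_0)\le\Psi(Q_1,R_1)-\tfrac{s_0}2\operatorname{Tr}(\mathbb E\mathbf Q\,\mathbb E\mathbf R).
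$$
When the stationarity relation is exact, convexity in $R$ bounds the right side by $F(R)+C\kappa$. Compactness extends this bound to the approximate relation. Average over $u$, sum over $N$, and let $\kappa\to0$. This proves (12).

## Appendix D. Vanishing of the two time order parameters

It remains to reduce (12) to diagonal matrices for a chain. Write $F_n,G_n,\Psi_n$ for the limiting functions of the $n$-fold model.

**Uniqueness.** Choose $u>0$ at which every function $u\mapsto F_n(uI)$ is differentiable. This excludes only countably many values. For symmetric $A$ with $\|A\|\le1$ and $|y|\le\delta$, the finite size gradient at $uI+yA$ lies between the gradients at $(u\pm\delta)I$. Consequently
$$
F_n(uI+\delta A)+F_n(uI-\delta A)-2F_n(uI)=o(\delta).
$$
Two maximizers $Q,Q'$ in (12) would make the left side at least $\delta\operatorname{Tr}A(Q-Q')/2$. The maximizer is therefore unique.

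**Block matrices.** Suppose the site splits into independent groups given $\theta$, and $Q$ couples no $z$ coordinates in different groups. If $R$ likewise couples no $v$ coordinates in different groups, the posterior means of $v$ in different groups are independent and centred given $\theta$. So $\nabla_R\Psi$ is block diagonal there. By convexity, deleting the off-block entries of a general $R$ can only decrease $\Psi$.

If the groups induce the same partition on the $z$ indices and the $v$ indices, this deletion leaves $\operatorname{Tr}QR$ unchanged. The infimum defining $G$ may then be restricted to block diagonal $R$.

**Additivity.** Taking groups of replicas gives $F_{nn'}(uI)\ge n'F_n(uI)$. Conversely, the unique maximizer for $F_n(uI)$ is invariant under replica permutations. It therefore differs from some $Q_0\otimes I_n$, with $0\preceq Q_0\preceq I$, by a matrix of trace norm at most $T$.

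Gaussian integration by parts gives $\mathbb E[\Xi_i|\theta]=\mathbb E[z_i|\theta]=0$. Thus $2\nabla_Q\Psi_n\preceq\mathbb E\Xi_i\Xi_i^\top$ has operator norm bounded independently of $n$. For each fixed $R$, inserting $R\otimes I_n$ gives
$$
\frac{F_n(uI)}n\le\Psi(Q_0,R)-\tfrac12\operatorname{Tr}Q_0R+\tfrac u2\operatorname{Tr}Q_0+\frac{C(1+u+\|R\|)}n.
$$
Let $n\to\infty$ along a subsequence where $Q_0$ converges, and then take the infimum over $R$. We obtain $\limsup_nF_n(uI)/n\le F_1(uI)$. Together with the first inequality, this shows that
$$
F_n(uI)=nF_1(uI)\quad\text{for every }n.
$$

**Cyclic rearrangement.** Let $Q$ be the maximizer for one replica, and take $n>T$. Index coordinates by a time $t$ and a replica $l\in\mathbb Z/n\mathbb Z$. Consider the two matrices
$$
Q^{\parallel}_{(t,l),(t',l')}=Q_{tt'}\mathbf 1\{l=l'\},\qquad
Q^{\rm cyc}_{(t,l),(t',l')}=Q_{tt'}\mathbf 1\{l-t=l'-t'\}.
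$$
The first has $G_n(Q^\parallel)=nG_1(Q)$.

For the second, form group $c$ by taking layer $t$ from replica $c+t$, for every $t$. Given $\theta$, these groups are independent copies of the original site. Group $c$ contains the $v$ coordinates with $l-t=c$ and the $z$ coordinates with $l-t=c+1$. The two partitions coincide, and every block of $Q^{\rm cyc}$ equals $Q$. Hence $G_n(Q^{\rm cyc})=nG_1(Q)$ as well.

Both matrices have trace $n\operatorname{Tr}Q$, so by additivity both are maximizers. Uniqueness forces them to be equal. Therefore $Q_{tt'}=0$ for $t\ne t'$.

Taking single layers as groups now restricts $R$ to diagonal matrices. Letting $u\downarrow0$ gives $F_n(0)=nF$, with $F$ as in Proposition 3. Equations (12) and (13) complete the proof of that proposition. ∎

## References

[1] Bachschmid-Romano, L. and Opper, M.: Inferring hidden states in a random kinetic Ising model: replica analysis. *J Stat Mech* P06013 (2014)

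[2] Dunn, B. and Roudi, Y.: Learning and inference in a nonequilibrium Ising model with hidden nodes. *Phys Rev E* 87, 022127 (2013)

[3] Tyrcha, J. and Hertz, J.: Network inference with hidden units. *Math Biosci Eng* 11, 149 (2014)

[4] Battistin, C., Hertz, J., Tyrcha, J. and Roudi, Y.: Belief-Propagation and replicas for inference and learning in a kinetic Ising model with hidden spins. arXiv:1412.1727

[5] Papadimitriou, C. H. and Tsitsiklis, J. N.: The complexity of Markov decision processes. *Math Oper Res* 12, 441 (1987)

[6] Krishnamurthy, V. and Djonin, D. V.: Structured threshold policies for dynamic sensor scheduling. *IEEE Trans Signal Process* 55, 4938 (2007)

[7] Golovin, D. and Krause, A.: Adaptive submodularity. *J Artif Intell Res* 42, 427 (2011)

[8] Tzoumas, V., Atanasov, N. A., Jadbabaie, A. and Pappas, G. J.: Scheduling nonlinear sensors for stochastic process estimation. arXiv:1609.08536

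[9] Kinzel, W. and Ruján, P.: Improving a network generalization ability by selecting examples. *Europhys Lett* 13, 473 (1990)

[10] Seung, H. S., Opper, M. and Sompolinsky, H.: Query by committee. *Proc COLT*, 287 (1992)

[11] Cui, H., Saglietti, L. and Zdeborová, L.: Large deviations for the perceptron model and consequences for active learning. arXiv:1912.03927

[12] Cui, H. and Lu, Y. M.: Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031

[13] Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L.: Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 5451 (2019)

[14] Gabrié, M. et al.: Entropy and mutual information in models of deep neural networks. arXiv:1805.09785

[15] Chen, H.-B. and Xia, J.: Free energy of multi-layer generalized linear models. arXiv:2108.12615

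[16] Subag, E.: Free energy landscapes in spherical spin glasses. arXiv:1804.10576

[17] Barbier, J. and Macris, N.: The adaptive interpolation method. *Probab Theory Relat Fields* 174, 1133 (2019)

[18] Barbier, J.: Overlap matrix concentration in optimal Bayesian inference. *Inf Inference* 10, 597 (2021)

[19] Aizenman, M., Sims, R. and Starr, S. L.: Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys Rev B* 68, 214403 (2003)

[20] Montanari, A.: Estimating random variables from random sparse observations. *Eur Trans Telecommun* 19, 385 (2008)

[21] Karlin, S.: *Total Positivity*. Stanford University Press (1968)

[22] Marton, K.: A simple proof of the blowing-up lemma. *IEEE Trans Inf Theory* 32, 445 (1986)

[23] Talagrand, M.: Transportation cost for Gaussian and other product measures. *Geom Funct Anal* 6, 587 (1996)

[24] Powers, R. T. and Størmer, E.: Free states of the canonical anticommutation relations. *Commun Math Phys* 16, 1 (1970)
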